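# SHARP ASYMPTOTICS FOR THE WORST-CASE IN-SAMPLE ERROR OF BUY-AND-HOLD INDEX TRACKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buy-and-hold portfolio has fixed numbers of shares, so its weights drift. We ask how well $K$ assets, held long in this way, can always track a capitalization-weighted index over $T$ observed periods. We assume that index returns are bounded by $A$, that there are no position limits or transaction costs, and that $1+AT\ll K\ll T$. If every asset return is within $A$ of the index return, the worst-case optimal mean square error is asymptotic to $A^2\Psi(AT)/K$. The factor $\Psi$ equals $1$ precisely when $AT\le\pi$, and it grows like $AT/(\pi+4)$. If the deviations are bounded by $A$ only in index-weighted root mean square, the same law holds with an elementary factor that grows like $AT/(3\sqrt3)$. We also study the convex approximation of Li, Yang, Zhu and Li. In the first class of markets, when the index stays within a factor of two, the worst-case true error of its solutions has order $A^2\min\{1,(1+AT)^3/K\}$. Adding a linear band on the portfolio value restores the optimal worst-case error, constant included.

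## 1. Introduction.

An index fund that does not want to own every constituent of its benchmark must choose a small subset of them. It then either trades regularly to maintain chosen weights, or buys fixed numbers of shares and leaves them alone. The second policy is cheaper to run but harder to analyze, because the portfolio return is a ratio of two linear functions of the holdings.

Beasley, Meade and Chang [2] treated the resulting nonconvex problem by an evolutionary heuristic, and Canakgoz and Beasley [3] gave mixed-integer linear models based on regression. Li, Yang, Zhu and Li [10] replaced the portfolio value in the denominator by the rescaled index value. For the mean square error, this gives a mixed-integer quadratic program. They proved that a portfolio with a sufficiently small approximate error has a small true error, and conversely. Their estimate involves the product $AT$ of a bound on returns and the length of the window.

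These results apply once a good portfolio is known to exist. In this work we ask how small an error is guaranteed to be available with $K$ assets, and whether the approximate model finds it. We work in sample and in the range $1+AT\ll K\ll T$. Apart from the budget, the only constraints are on cardinality and short sales.

Both answers are governed by $AT$. We determine the worst-case optimal error, with its constant, in two classes of markets. When deviations from the index return are bounded by $A$, drifting weights cost nothing asymptotically until $AT=\pi$, and for large $AT$ they cost a factor linear in $AT$. For the program of [10], with an index that stays within a factor of two, the cost is cubic in $AT$ until the error reaches the order of that of a single asset. A band on the portfolio value removes this loss and keeps the program mixed-integer quadratic.

Most work on index tracking concerns models and algorithms (see the survey [6]) or computational hardness [8]. The closest guarantees that we know concern constant weights. If both the index and the portfolio are rebalanced to constant weights, Maurey's lemma [12] gives mean square error at most $A^2/K$. Refinements of this approximate Carathéodory theorem can be found in [11], [13] and [15]. They approximate one fixed convex combination, whereas here the weight of an asset can change by a factor exponential in $AT$. We know of no earlier determination of the worst-case buy-and-hold error, even up to a constant factor.

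Several of our tools are borrowed. The rounding step is a deterministic, second-moment form of Bansal's rounding with slack [1], which is related to balanced sampling [5]. Removing a coarse component before sampling is an idea of Makovoz [11]. The sum of maximal weights in Lemma 2 is the total sensitivity of [9]. The constant $\pi+4$ comes from a constrained version of the sharp one-dimensional Nash inequality, whose unconstrained extremal is $1+\cos u$ ([4], [14]). The worst-case markets use standard orthogonal arrays [7].

Section 2 states the problem and the two theorems. Section 3 evaluates the function in the first theorem, and Sections 4 and 5 prove its upper and lower bounds. Section 6 treats the approximate model, and Section 7 concludes.

## 2. Problem formulation.

### 2.1. Preliminary.

A market consists of any finite number $N$ of assets with positive prices $S_i(t)$, $t=0,\dots,T$. The index is a fixed basket of these assets, and we choose units so that $I(t)=\sum_iS_i(t)$. Write $\Delta f(t)=f(t+1)-f(t)$. The returns and index weights are
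$$r_i=\Delta S_i/S_i,\qquad r_I=\Delta I/I,\qquad \mu_i=S_i/I .$$
A *$K$-portfolio* is a nonzero vector $c\ge0$ with at most $K$ nonzero entries. Its value is $v=\sum_ic_iS_i$, its return is $r_P=\Delta v/v$, and its relative value is
$$x=v/I=\sum_ic_i\mu_i .$$
The symbol $\|\cdot\|$ denotes the Euclidean norm.

### 2.2. Objective function and approximation.

The true mean square error is
$$F(c)=\|e\|^2/T,\qquad e=r_P-r_I .$$
It does not change when $c$ is rescaled. With the budget $v(T)=I(T)$, the approximation of [10] is
$$\bar F(c)=\|\bar e\|^2/T,\qquad \bar e=\Delta v/I-r_I .$$
Direct calculation gives
$$e=(1+r_I)\frac{\Delta x}{x},\qquad \bar e=\frac{\Delta(v-I)}{I}=xe+r_I(x-1)=e+r_P(x-1).\tag{1}$$
Without position limits and transaction costs, which is the setting of [10, Section 5.1], the program $(P_{r2})$ of that paper is
$$(P)\qquad \min\{\bar F(c):\ c\text{ is a $K$-portfolio},\ v(T)=I(T)\}.$$
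We write $(P_\theta)$ for the same program with the additional linear constraints
$$(1-\theta)I(t)\le v(t)\le(1+\theta)I(t),\qquad t=0,\dots,T.\tag{2}$$

### 2.3. Worst-case errors.

Let $A>0$. Among markets with $|r_I(t)|\le A$ for all $t$, we consider two classes:
$$\mathcal M_\infty:\ \max_{i,t}|r_i(t)-r_I(t)|\le A,\qquad\quad \mathcal M_2:\ \frac1T\sum_{t=0}^{T-1}\sum_i\mu_i(t)\big(r_i(t)-r_I(t)\big)^2\le A^2 .$$
The second class contains the first and restricts only the average cross-sectional dispersion. For $p\in\{2,\infty\}$, let
$$E_p=\sup_{\mathcal M_p}\ \min\{F(c):c\text{ is a $K$-portfolio}\}.$$
Put $\lambda=AT$. All asymptotic statements refer to an arbitrary sequence of triples $(K,T,A)$ with
$$\frac{K}{1+\lambda}\to\infty,\qquad \frac KT\to0,\tag{3}$$
and are meant for sufficiently late terms. Condition (3) forces $A\to0$. The number $\lambda$ may be bounded or unbounded. We write $f\asymp g$ if $f/g$ stays between two positive constants.

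A *partition* of $[0,\lambda]$ is a finite family of positive Lipschitz functions $\phi_j$ with $\sum_j\phi_j=1$ and $|\phi_j'|\le\phi_j$ almost everywhere. Define
$$Q(\phi)=\int(\phi^2-\phi'^2),\qquad G(\lambda)=\sup_{\text{partitions}}\sum_j\sqrt{Q(\phi_j)},$$
where the integral is over the domain of $\phi$. The two *window functions* are
$$\Psi_\infty(\lambda)=\frac{G(\lambda)^2}{\lambda},\qquad \Psi_2(\lambda)=\max_{0\le\beta\le1}(1-\beta^2)\Big(1+\frac{\beta\lambda}2\Big).$$
The last maximum is attained at $\beta=\lambda/(2+\sqrt{4+3\lambda^2})$, and $\Psi_2(\lambda)=\lambda/(3\sqrt3)+O(1)$.

**Theorem 1.** *Assume (3), and let $p\in\{2,\infty\}$. Then*
$$E_p=(1+o(1))\,\frac{A^2}{K}\,\Psi_p(AT).$$
*The lower bound holds already for markets with a constant index. The upper bound is achieved, uniformly over $\mathcal M_p$, by*

*(i) a portfolio computed with polynomially many arithmetic operations and square roots;*

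*(ii) every optimal solution of $(P_\theta)$ with $\theta=((1+\lambda)/K)^{3/4}$. In particular, this program is feasible.*

**Theorem 2.** *Assume (3). Let $E^{\rm app}$ be the supremum of $F(\hat c)$ over markets in $\mathcal M_\infty$ with $\max_tI(t)\le2\min_tI(t)$ and over optimal solutions $\hat c$ of $(P)$. Then*
$$E^{\rm app}\asymp A^2\min\Big\{1,\frac{(1+AT)^3}{K}\Big\}.$$
*There are such markets in which every optimal solution of $(P)$ has a true error of this order.*

In $\mathcal M_\infty$, any single asset has error at most $A^2$. So when $1\ll AT\ll K\le(AT)^3$ and $K\ll T$, the worst-case guarantee of $(P)$ has the same order as that of one arbitrary asset, while that of $(P_\theta)$ is $o(A^2)$.

## 3. The window function.

**Proposition 1.** *The function $\Psi_\infty$ is continuous and equals $1$ on $(0,\pi]$. For $\lambda>\pi$,*
$$\max\Big\{1+\frac18\Big(1-\frac{\pi^2}{\lambda^2}\Big),\ \frac{(\lambda-\pi)^2}{(\pi+4)\lambda}\Big\}\le\Psi_\infty(\lambda)\le\frac{(\lambda+2)^2}{(\pi+4)\lambda}.$$

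*Proof.* The partition with one member gives $G(\lambda)\ge\sqrt\lambda$. Wirtinger's inequality states that
$$\int_0^\lambda\phi^2-\frac1\lambda\Big(\int_0^\lambda\phi\Big)^2\le\frac{\lambda^2}{\pi^2}\int_0^\lambda\phi'^2 .$$
For $\lambda\le\pi$ it yields $\sqrt{Q(\phi_j)}\le\lambda^{-1/2}\int\phi_j$. Summing over $j$ gives $G(\lambda)=\sqrt\lambda$. For $\lambda>\pi$, the partition $\frac12\pm\frac14\cos(\pi u/\lambda)$ gives the first lower bound.

For the upper bound, we show that a positive integrable Lipschitz function on $\mathbb R$ with $|\phi'|\le\phi$ satisfies
$$Q(\phi)\le\frac1{\pi+4}\Big(\int\phi\Big)^2.\tag{4}$$
Such a function tends to zero at infinity, and by homogeneity we may assume $\max\phi=2$. Let $w(y)=2$ on $[0,1]$ and $w(y)=2\sqrt{2y-y^2}$ on $[1,2]$. Then
$$2y-y^2+z^2\ge w(y)z\qquad(0\le z\le y\le2).$$
Indeed, for $y\le1$ the difference is $(y-z)(2-y-z)$, and for $y\ge1$ it is a square. Since $\phi$ rises from $0$ to $2$ and returns,
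$$Q(\phi)\le2\int\phi-\int w(\phi)|\phi'|\le2\int\phi-2\int_0^2w=2\int\phi-(\pi+4).$$
The arithmetic-geometric mean inequality now gives (4).

Extend each member of a partition by $\phi_j(0)e^u$ to the left and by $\phi_j(\lambda)e^{\lambda-u}$ to the right. This leaves $Q(\phi_j)$ unchanged and makes the integrals sum to $\lambda+2$. By (4), $G(\lambda)\le(\lambda+2)/\sqrt{\pi+4}$.

For the second lower bound, let $\phi_*(u)=1+\cos u$ for $|u|\le\pi/2$ and $\phi_*(u)=e^{\pi/2-|u|}$ otherwise. Then $|\phi_*'|\le\phi_*$ and $\int\phi_*=Q(\phi_*)=\pi+4$. Put
$$\phi^\tau(u)=\frac1{\pi+4}\int_0^\tau\phi_*(u-s)\,ds .\tag{5}$$
The translates of $\phi^\tau$ by $\tau\mathbb Z$ sum to $1$. We have $|(\phi^\tau)'|\le\phi^\tau$, with equality outside the *core* $[-\pi/2,\pi/2+\tau]$. Also $Q(\phi^\tau)/\tau^2\to1/(\pi+4)$ as $\tau\to0$. At least $(\lambda-\pi)/\tau-2$ translates have their cores in $[0,\lambda]$. Keep these, add all the others into one function, and let $\tau\to0$. This gives $G(\lambda)\ge(\lambda-\pi)/\sqrt{\pi+4}$.

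Finally, extending partitions by constants shows that $G$ is nondecreasing, and restricting them shows that $G(\lambda+s)\le G(\lambda)+G(s)$. Since $G(s)=\sqrt s$ for small $s$, the function $G$ is continuous. $\square$

Thus both window functions are continuous, tend to $1$ at zero, and are asymptotically linear. In particular,
$$\Psi_p(\lambda)\asymp1+\lambda,\qquad \Psi_p\big((1+o(1))\lambda\big)=(1+o(1))\Psi_p(\lambda).\tag{6}$$

## 4. A rounding method.

We start from full replication, $c=\mathbf 1$, and remove assets while keeping the portfolio value equal to the index on $o(K)$ selected dates.

### 4.1. Rounding under linear constraints.

The following lemma adapts the method of [1].

**Lemma 1.** *Let $h_1,\dots,h_N\in\mathbb R^T$ and $H>\sum_i\|h_i\|$. Let $L\subset\mathbb R^N$ be a subspace of codimension at most $d-1$, where $1\le d<K$. Then there is a $K$-portfolio $c$ with $c-\mathbf 1\in L$ and*
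$$\Big\|\sum_i(c_i-1)h_i\Big\|\le\frac{H}{\sqrt K-\sqrt d}.$$

*Proof.* Put $n_0=\sqrt{dK}$, $k=K-n_0$ and $\kappa=n_0/(n_0-d)$. Choose positive numbers $y_i^0\ge k\|h_i\|/H$ with sum $k$. The vectors $z_i=kh_i/(Hy_i^0)$ have norm at most $1$. On the box where $f_i=y_i-\lfloor y_i^0\rfloor\in[0,1]$ for all $i$, consider
$$\Phi(y)=\Big\|\sum_i(y_i-y_i^0)z_i\Big\|^2+\kappa\sum_if_i(1-f_i).$$
We start at $y^0$, where $\Phi\le\kappa k$.

Suppose the current point has $n\ge n_0$ nonintegral coordinates. Consider the directions $u$ supported on them with $\sum_iu_i=0$ and $(u_i/y_i^0)_i\in L$. They form a space of dimension at least $n-d>0$. On this space, the quadratic part $\|\sum_iu_iz_i\|^2-\kappa\|u\|^2$ of $\Phi$ has trace at most $n-\kappa(n-d)\le0$. Hence $\Phi$ is concave along some member of any orthogonal basis. Move along that line to the better of its two endpoints in the box. Then $\Phi$ does not increase, and another coordinate becomes integral.

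After at most $N$ steps, fewer than $n_0$ coordinates are nonintegral. At most $k$ coordinates are positive integers, because the sum is still $k$. So $c_i=y_i/y_i^0$ defines a $K$-portfolio with $c-\mathbf1\in L$, and
$$\Big\|\sum_i(c_i-1)h_i\Big\|\le\frac Hk\sqrt{\kappa k}=\frac H{\sqrt K-\sqrt d}.\qquad\square$$

### 4.2. Choice of the dates.

Let $g_i=\Delta\mu_i=\mu_i(r_i-r_I)/(1+r_I)$ and $a=A/(1-A)$. In both classes,
$$\sum_{t,i}\frac{g_i(t)^2}{\mu_i(t)}\le a^2T,\qquad \sum_{t,i}|g_i(t)|\le aT,\tag{7}$$
where the second bound follows from the first by the Cauchy–Schwarz inequality. In $\mathcal M_\infty$ we also have $|g_i|\le a\mu_i$.

Take $\theta$ as in Theorem 1, and put $m=\lceil2(1+\lambda)/\theta\rceil$ and $\ell=\lceil T/m\rceil$. By (3),
$$m=o(K),\qquad aT\le m\theta,\qquad a\ell\le2\theta\to0 .$$
Set $t_0=0$. Let $t_{j+1}$ be the first date $t>t_j$ at which
$$t=T,\quad\text{or}\quad t-t_j=\ell,\quad\text{or}\quad\sum_{s=t_j}^{t-1}\sum_i|g_i(s)|\ge\theta .$$
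This divides the periods into at most $2m+1$ blocks $B=[t_j,t_{j+1})$. Let $h_i$ be obtained from $g_i$ by subtracting its mean on each block.

**Lemma 2.** *Uniformly over $\mathcal M_p$, we have $\big(\sum_i\|h_i\|\big)^2\le(1+o(1))A^2T\,\Psi_p(\lambda)$.*

*Proof.* First let $p=\infty$, and put $b=a(1-a)^{-\ell}=(1+o(1))A$. Define $\phi_i$ on $[0,bT]$ by linear interpolation of $\phi_i(bt_j)=\mu_i(t_j)$. Two values of $\mu_i$ in a closed block have ratio at most $(1-a)^{-\ell}$. Hence $|g_i(t)|\le b\phi_i(bs)$ whenever the period $t$ and the real number $s$ lie in the same block.

The block mean of $g_i$ is $b\phi_i'(bs)$. Therefore $(\phi_i)$ is a partition of $[0,bT]$, and
$$\|h_i\|^2=\|g_i\|^2-b^2\int_0^T\phi_i'(bs)^2ds\le b\,Q(\phi_i).$$
It follows that $(\sum_i\|h_i\|)^2\le b^2T\,\Psi_\infty(bT)$, and (6) applies.

Now let $p=2$. For a block $B$, let $\delta_{iB}$ be the increment of $\mu_i$ across it, let $M_{iB}$ be the maximum of $\mu_i$ on the closed block, and let $R_{iB}=\sum_{t\in B}g_i(t)^2/\mu_i(t)$. Put $M_i=\max_t\mu_i(t)$ and $M_i^0=\max_j\mu_i(t_j)$. Define $\beta\ge0$ by
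$$\sum_{i,B}\frac{\delta_{iB}^2}{|B|M_{iB}}=\beta^2a^2T .$$
By (7),
$$\sum_i\frac{\|h_i\|^2}{M_i}\le\sum_{i,B}\frac{\sum_{t\in B}g_i(t)^2-\delta_{iB}^2/|B|}{M_{iB}}\le(1-\beta^2)a^2T.\tag{8}$$
In particular, $\beta\le1$.

Since $|\Delta\sqrt{\mu_i}|\le|g_i|/\sqrt{\mu_i}$, the block starting at $t_j$ satisfies $\sqrt{M_{iB}}\le\sqrt{\mu_i(t_j)}+\sqrt{\ell R_{iB}}$. Minkowski's inequality and (7) give
$$\Big(\sum_{i,B}|B|M_{iB}\Big)^{1/2}\le\sqrt T(1+a\ell),\qquad \Big(\sum_iM_i\Big)^{1/2}\le\Big(\sum_iM_i^0\Big)^{1/2}+\sqrt{a\ell\cdot aT}.$$
The first estimate and the Cauchy–Schwarz inequality imply $\sum_{i,B}|\delta_{iB}|\le\beta aT(1+a\ell)$. Moreover,
$$2M_i^0\le\mu_i(0)+\mu_i(T)+\sum_B|\delta_{iB}| .$$
The second estimate therefore gives $\sum_iM_i\le1+\beta\lambda/2+o(1+\lambda)$. Together with (8), this yields
$$\Big(\sum_i\|h_i\|\Big)^2\le\sum_iM_i\sum_i\frac{\|h_i\|^2}{M_i}\le a^2T\big(\Psi_2(\lambda)+o(1+\lambda)\big).$$
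The claim follows from (6). $\square$

### 4.3. Proof of the upper bound in Theorem 1.

We impose the equations
$$\sum_i(c_i-1)\mu_i(t_j)=0,\qquad \sum_i(c_i-1)\sum_{t=t_j}^{t_{j+1}-2}|g_i(t)|=0,$$
the first at every selected date and the second for every block. There are at most $4m+3$ of them. The first family says that $x(t_j)=1$, and in particular $x(T)=1$. For $c\ge0$ and $t_j\le t<t_{j+1}$, the second family gives
$$|x(t)-1|\le\sum_ic_i\sum_{s=t_j}^{t_{j+1}-2}|g_i(s)|=\sum_i\sum_{s=t_j}^{t_{j+1}-2}|g_i(s)|<\theta .$$
So (2) holds. Since $\Delta x$ has mean zero on each block and $\sum_ih_i=0$, we also have $\Delta x=\sum_i(c_i-1)h_i$.

Apply Lemma 1 with $d=4m+4=o(K)$ and $H=A+\sum_i\|h_i\|$. By (1) and Lemma 2, the resulting portfolio satisfies
$$F(c)\le\Big(\frac{1+A}{1-\theta}\Big)^2\frac{H^2}{T(\sqrt K-\sqrt d)^2}\le(1+o(1))\frac{A^2\Psi_p(\lambda)}K .$$
The construction takes at most $N$ steps of linear algebra, which proves (i).

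This portfolio is feasible for $(P_\theta)$. By (1), every feasible point of $(P_\theta)$ satisfies
$$\big|\sqrt{\bar F}-\sqrt F\big|\le\theta\big(\sqrt F+A\big).\tag{9}$$
We have $\theta\to0$ and $\theta=o\big(\sqrt{\Psi_p(\lambda)/K}\big)$. Applying (9) first to the constructed portfolio and then to an optimal solution proves (ii). $\square$

## 5. Worst-case markets.

Our markets consist of sectors, each containing many assets. The weight of a sector follows a prescribed curve, and its members fluctuate around that curve almost orthogonally. A tracker must diversify separately within each sector.

Passing to a subsequence, assume $\lambda\to\lambda_0\in[0,\infty]$. Fix $\eta\in(0,1)$. Put $b=(1-\eta)\lambda_0/T$ if $0<\lambda_0<\infty$, and $b=(1-\eta)A$ otherwise. In all cases $b/A\to1-\eta$. The date $t$ corresponds to the scaled time $u=bt$.

### 5.1. Sector weights.

A *pattern* is a partition $(\phi_j)$ of $[0,bT]$, together with positive step functions $\sigma_j$ such that $|\phi_j'|\le\sigma_j\phi_j$. Put
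$$Q_j=\int_0^{bT}(\sigma_j^2\phi_j^2-\phi_j'^2).$$
Our patterns have the following properties, with constants independent of $(K,T,A)$.

**(a)** The $\sigma_j$ are uniformly bounded. If $p=\infty$, then $\sigma_j\equiv1$. If $p=2$, then $\int\sum_j\sigma_j^2\phi_j\le(1+o(1))bT$.

**(b)** Each sector has a core, which is a possibly empty interval. On each side of the core, $\phi_j'=\pm\sigma_j\phi_j$ with a fixed sign. Each sector carries one of $J$ labels, and cores with the same label are at distance at least $1$.

*Bounded windows.* For $\lambda_0<\infty$, we choose a fixed number of linearly independent functions $\phi_j$ with
$$\Big(\sum_j\sqrt{Q_j}\Big)^2\ge(1-\eta)\,bT\,\Psi_p(bT).\tag{10}$$
Property (b) then holds with distinct labels and all cores equal to $[0,bT]$. For $\lambda_0=0$, take one sector with $\phi=\sigma=1$. For $\lambda_0>0$, the length $bT$ is fixed, and we use a fixed pattern as follows.

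If $p=\infty$, take a partition satisfying (10). The set $\{w\ge0:\sum_jw_j\phi_j=1\}$ is a polytope containing $\mathbf 1$, and $\sum_jw_j\sqrt{Q(\phi_j)}$ is maximized at a vertex. The nonzero functions $w_j\phi_j$ at that vertex are linearly independent and still satisfy (10).

If $p=2$, let $\beta\in(0,1)$ attain $\Psi_2(bT)$, choose $\tau$ with $bT/\tau$ an integer, and put
$$\phi^\tau(u)=\frac\beta2\int_0^\tau e^{-\beta|u-s|}ds .\tag{11}$$
Use the functions $\phi^\tau(u-j\tau)$, $0\le j<bT/\tau$, and assign to them the cells $[j\tau,(j+1)\tau]$. Add the two functions $\frac12e^{-\beta u}$ and $\frac12e^{-\beta(bT-u)}$, with the first and last cell respectively. These functions sum to $1$ and satisfy $|\phi_j'|\le\beta\phi_j$. They are linearly independent, because $1-\beta^{-2}d^2/du^2$ sends each translate to the indicator of its cell and annihilates the two exponentials.

Let $P_j$ be the minimum of $\phi_j$ on its cell. Given $\nu>0$, take $\sigma_j=\beta$ off the cell, and choose its constant value on the cell so that
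$$\int(\sigma_j^2-\beta^2)\phi_j=\nu P_j .\tag{12}$$
Then $Q_j\ge\int(\sigma_j^2-\beta^2)\phi_j^2\ge\nu P_j^2$. As $\tau\to0$,
$$P:=\sum_jP_j=e^{-\beta\tau}+\frac{bT(1-e^{-\beta\tau})}{2\tau}\longrightarrow1+\frac{\beta bT}2 .$$
The choice $\nu=(1-\beta^2)bT/P$ gives (a), and also $(\sum_j\sqrt{Q_j})^2\ge(1-\beta^2)bT\,P$. So (10) holds for a small fixed $\tau$.

*Long windows.* For $\lambda_0=\infty$, fix $\tau>0$ and use the translates by $\tau\mathbb Z$ of one pair $(\phi^\tau,\sigma)$.

- If $p=\infty$, take (5) with $\sigma=1$.
- If $p=2$, take (11) with $\beta=1/\sqrt3$ and with core and cell $[0,\tau]$. Define $\sigma$ by (12), with right side $(1-\beta^2)\tau$.

Add all translates whose cores lie to the left of $[0,bT]$ into one sector, and do the same on the right. These two sectors are pure exponentials with empty cores. Property (a) is immediate, and (b) holds with periodic labels.

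Every translate whose core lies in $[0,bT]$ has the same value $Q_j=Q^\tau$. By Section 3 for $p=\infty$, and by $Q^\tau\ge(1-\beta^2)\tau(1-e^{-\beta\tau})/2$ for $p=2$,
$$\liminf_{\tau\to0}\frac{Q^\tau}{\tau^2}\ge\lim_{s\to\infty}\frac{\Psi_p(s)}s .\tag{13}$$

### 5.2. Asset prices.

Fix a power $q$ of $2$ with $(1-\eta)(1+2/q)<1$. Choose $n=q^d$ within a factor $q$ of $\sqrt{KT}/(1+\lambda)$, and now let $\ell=q^J(n-1)$. By (3),
$$\ell/T\to0,\qquad b\ell\to0,\qquad n(1+\lambda)/K\to\infty.\tag{14}$$
Sector $j$ has $n$ assets, indexed by $z\in\mathbb F_q^d$. Divide time into blocks of length $\ell$, and freeze all prices after the last complete block. Index the periods in a block by the pairs $(y,\zeta)\in(\mathbb F_q^d\setminus\{0\})\times\mathbb F_q^J$.

Fix a block $B$. Let $s_j$ and $m_j$ be the means of $\phi_j'$ and $\sigma_j\phi_j$ over its scaled interval, so that $|s_j|\le m_j$. Choose $f_j:\mathbb F_q\to\{-1,1\}$ whose mean $\bar f_j$ is $s_j/m_j$ rounded toward zero to a multiple of $2/q$. Put
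$$\xi_{jz}(y,\zeta)=f_j\big(\langle y,z\rangle+\zeta_{\mathrm{label}(j)}\big)-\bar f_j .$$
Define the prices by
$$S_{jz}(0)=\frac{\phi_j(0)}n,\qquad \Delta S_{jz}=\frac bn\,(s_j+m_j\xi_{jz})\quad\text{on }B.$$

Since $y\ne0$, we have $\sum_z\xi_{jz}=0$ in every period. Also $\sum_js_j=0$, so $I\equiv1$. Each $\xi_{jz}$ has mean zero over the block, so $S_{jz}(t)=\phi_j(bt)/n$ at block endpoints. Furthermore,
$$|\Delta S_{jz}|\le b(1+2/q)m_j/n .$$
By (a) and (14), it follows that uniformly
$$nS_{jz}(t)=(1+o(1))\phi_j(u)\qquad\text{whenever }|u-bt|\le b\ell.\tag{15}$$
Hence prices are positive and all returns are $O(A)$. For $p=\infty$, their absolute values are at most $(1+o(1))(1+2/q)b\le A$. For $p=2$, Jensen's inequality and (a) give
$$\sum_{t,j,z}\frac{(\Delta S_{jz})^2}{S_{jz}}\le(1+o(1))(1+2/q)^2\,b\int\sum_j\sigma_j^2\phi_j\le A^2T .$$
So the market belongs to $\mathcal M_p$.

For a portfolio $c$, put $W_j=n^{-1}\sum_zc_{jz}$.

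**Lemma 3.** *Let $\mathcal B$ be a set of complete blocks, and let $\mathcal J$ be a set of sectors in which $c$ holds $k\ge1$ assets altogether. Put $V_j=b^2\ell\sum_{B\in\mathcal B}(m_j^2-s_j^2)$, with the means taken on $B$. Then*
$$\sum_{B\in\mathcal B}\sum_{t\in B}(\Delta x(t))^2\ge\Big(\frac1k-\frac1n\Big)\Big(\sum_{j\in\mathcal J}W_j\sqrt{V_j}\Big)^2 .$$

*Proof.* Fix a block. If it misses the core of sector $j$, then $s_j=\pm m_j$ and $\xi_{jz}=0$. By (b), the remaining sectors have distinct labels. Averaging over $\zeta$ shows that their fluctuations are orthogonal to one another and to the constants.

Within a sector, $\xi_{jz}^2$ has mean $1-\bar f_j^2$. For $z\ne z'$, the variables $\xi_{jz}$ and $\xi_{jz'}$ would be independent if $y=0$ were included, and they coincide at $y=0$. Their product therefore has mean $-(1-\bar f_j^2)/(n-1)$. If $k_j\ge1$ assets of the sector are held, the mean of $(\sum_zc_{jz}\xi_{jz})^2$ is
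$$(1-\bar f_j^2)\frac{n\sum_zc_{jz}^2-(\sum_zc_{jz})^2}{n-1}\ge(1-\bar f_j^2)\,n^2W_j^2\Big(\frac1{k_j}-\frac1n\Big).$$
Since $m_j^2(1-\bar f_j^2)\ge m_j^2-s_j^2$, the left side of the assertion is at least
$$\sum_{j\in\mathcal J,\ k_j\ge1}W_j^2V_j\Big(\frac1{k_j}-\frac1n\Big).$$
The assertion is trivial for $k\ge n$. For $k<n$, use $1/k_j-1/n\ge(1-k/n)/k_j$ and the Cauchy–Schwarz inequality. $\square$

### 5.3. Proof of the lower bound in Theorem 1.

Let $c$ minimize $F$ in this market. By the upper bound, $F(c)=O(A^2(1+\lambda)/K)=o(A^2)$. Here $e=\Delta x/x=O(A)$, so
$$\sum_t|\Delta\log x(t)|\le2T\sqrt{F(c)}=o(\lambda).\tag{16}$$
We also use the fact that block averages of a fixed $L^2$ function converge to it in $L^2$ as the mesh tends to zero, uniformly in the position of the grid.

*Bounded windows.* Normalize $x(0)=1$. By (16), $x=1+o(1)$ uniformly, and by (15) the same holds for $\sum_jW_j\phi_j$. Linear independence gives $W_j\to1$ for every $j$.

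Apply Lemma 3 to all sectors and all complete blocks. If $\lambda_0>0$, convergence of the block averages gives $V_j=b(Q_j+o(1))$. If $\lambda_0=0$, the only sector has $V_j=(1+o(1))b^2T=(1+o(1))bQ_j$. Since $n/K\to\infty$, (10) gives
$$F(c)\ge(1-o(1))(1-\eta)^3\frac{A^2}K\Psi_p(bT).$$
Letting $\eta\to0$ proves the claim in this case.

*Long windows.* Fix a large $\Lambda$, and group the blocks into consecutive intervals of scaled length $\Lambda+o(1)$. By (16) and Markov's inequality, there are $R=(1-o(1))bT/\Lambda$ such intervals on which the variation of $\log x$ is uniformly $o(1)$.

Let $[u_0,u_1]$ be one of them. Rescale $c$, which does not change $e$, so that $x=1+o(1)$ there. Then $\sum_jW_j\phi_j=1+o(1)$ on $[u_0,u_1]$. Let $\mathcal J$ consist of the translates whose cores lie in this interval. Each has integral at most $\tau$. Every other sector satisfies
$$\int_{u_0}^{u_1}\phi_j\le C\big(\phi_j(u_0)+\phi_j(u_1)\big)$$
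with $C$ independent of $\Lambda$. Indeed, if its core starts before $u_0$, then to the right of $u_0$ it can grow only for a bounded time, at rate at most $1$, before decaying exponentially. The case of a core ending after $u_1$ is symmetric, and the two merged sectors are exponentials. Integrating $\sum_jW_j\phi_j$ therefore gives
$$\tau\sum_{j\in\mathcal J}W_j\ge\Lambda-2C-o(1).$$

Take $\Lambda>2C$, so that the portfolio holds $k\ge1$ assets in $\mathcal J$. For the blocks of this interval and $j\in\mathcal J$, we have $V_j=b(Q^\tau+o(1))$ uniformly. By Lemma 3, the interval contributes to $\|e\|^2$ at least
$$(1-o(1))\Big(\frac1k-\frac1n\Big)\frac{bQ^\tau}{\tau^2}(\Lambda-2C)^2,$$
with the same $o(1)$ for all $R$ intervals.

The sets $\mathcal J$ of different intervals are disjoint. Hence the numbers $1/k$ sum to at least $R^2/K$, while $R/n=o(R^2/K)$ by (14). Thus
$$F(c)\ge(1-o(1))(1-\eta)^3\Big(1-\frac{2C}\Lambda\Big)^2\frac{Q^\tau}{\tau^2}\cdot\frac{A^2\lambda}K .$$
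Let $\Lambda\to\infty$, then $\tau\to0$ and $\eta\to0$, and use (13). This completes the proof of Theorem 1. $\square$

## 6. Validity of the approximation.

We now prove Theorem 2. The upper bound combines Section 4 with the argument of [10, Proposition 1]. For the lower bound, we add an asset that equals the index plus a slowly shrinking amount of cash. The approximate error barely detects the cash, but the true error does.

### 6.1. The upper bound.

Let $\hat c$ solve $(P)$. Each $e(t)$ is a convex combination of the numbers $r_i(t)-r_I(t)$, so $F(\hat c)\le A^2$ and $|r_P|\le2A$.

Summing $\Delta(v-I)=I\bar e$ backward from $T$, and using $\max I\le2\min I$, gives $|x-1|\le2T\sqrt{\bar F(\hat c)}$. The last identity in (1) then yields
$$\sqrt{F(\hat c)}\le(1+4\lambda)\sqrt{\bar F(\hat c)} .$$
The portfolio of Section 4.3 is feasible for $(P)$, so (9) shows that $\bar F(\hat c)=O(A^2(1+\lambda)/K)$. Hence $F(\hat c)=O(A^2(1+\lambda)^3/K)$.

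### 6.2. The lower bound.

For bounded $\lambda$, the constant-index markets of Theorem 1 suffice. By passing to subsequences, we may therefore assume $\lambda\to\infty$.

Put $T'=\lfloor T/2\rfloor$. Since $2(\pi+4)<16$, Theorem 1 and Proposition 1 provide a *base market* in $\mathcal M_\infty$, with $T'$ periods and index $1$, in which every $K$-portfolio has error at least
$$A^2\lambda/(16K).\tag{17}$$
Denote its prices by $\mu_i(s)$.

Let $I(t)=1$ for even $t$ and $I(t)=1+A$ for odd $t$. Put $S_i(t)=I(t)\mu_i(\lfloor t/2\rfloor)$. Add one more asset, for the moment outside the index:
$$S_0=I+D,\qquad D(t)=\delta\Big(1-\frac tT\Big),\qquad \delta=\frac1{100}\min\Big\{1,\sqrt{\lambda^3/K}\Big\}.$$
We have $|r_I|\le A$, and the deviations from the index return are strictly below $A$:
$$|r_i-r_I|\le\frac A{1+A}\quad(i\ge1),\qquad |r_0-r_I|\le\frac\delta T+A\delta.\tag{18}$$

Holding one unit of asset $0$ is feasible for $(P)$ and gives $\|\bar e\|\le\delta/\sqrt T$. Every optimal solution $\hat c$ therefore satisfies $\|\Delta(v-I)\|\le2\delta/\sqrt T$. Put $w=\hat c_0\in[0,1]$ and
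$$x^\circ(t)=\sum_{i\ge1}\hat c_i\,\mu_i(\lfloor t/2\rfloor),\qquad Z=v-I-wD=I\,(x^\circ-1+w).$$
Then $Z(T)=0$ and $\|\Delta Z\|\le3\delta/\sqrt T$, so $|Z|\le3\delta$.

Suppose $w\le1/2$. Then $x^\circ\ge1/4$, and at even dates $x^\circ=1-w+Z$. Thus $(\hat c_i)_{i\ge1}$ is a $K$-portfolio in the base market whose error is at most
$$\frac{16}{T'}\cdot2\|\Delta Z\|^2\le\frac{288\,\delta^2}{TT'}\le\frac{600\,\delta^2}{T^2}\le0.06\,\frac{A^2\lambda}K .$$
This contradicts (17). Hence $w>1/2$.

For even $t<T$, we have $v(t)=1+Z(t)+wD(t)\le2$. In these periods, every asset other than asset $0$ has return exactly $A$. Therefore
$$|e(t)|=\frac{w\,(\delta/T+AD(t))}{v(t)}\ge\frac{AD(t)}4 .$$
The sum of $(1-t/T)^2$ over these dates is at least $T/6$, so $F(\hat c)\ge A^2\delta^2/96$.

It remains to make asset $0$ a constituent. Replace the prices by $\varepsilon S_0$ and $(1-\varepsilon S_0/I)S_i$, $i\ge1$. Their sum is $I$, and by (18) the market lies in $\mathcal M_\infty$ for small $\varepsilon>0$.

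Parametrize portfolios by their weights at time $T$, which range over a compact set independent of $\varepsilon$. As $\varepsilon\to0$, both $F$ and $\bar F$ converge uniformly on this set to the functions just studied. So every limit point of optimal solutions is optimal in the limiting problem. For sufficiently small $\varepsilon$, all optimal solutions of $(P)$ consequently satisfy
$$F(\hat c)\ge\frac{A^2\delta^2}{100}=10^{-6}A^2\min\{1,\lambda^3/K\}.$$
This completes the proof of Theorem 2. $\square$

## 7. Conclusions.

In the range $1+AT\ll K\ll T$, we found the worst-case in-sample mean square error of long-only buy-and-hold tracking, with its constant, in two classes of markets. Under a uniform bound on deviations from the index return, it agrees asymptotically with the constant-weight bound $A^2/K$ up to $AT=\pi$, and it is asymptotic to $A^3T/((\pi+4)K)$ when $AT\to\infty$. Under a bound on average dispersion, the dependence on the window is elementary for all $AT$.

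In the first class, with an index that stays within a factor of two, the approximation of [10] turns this linear dependence into a cubic one, up to the trivial bound $A^2$. The band (2) restores the optimal guarantee in both classes.

Our upper bounds give bounds on the mean absolute error by the Cauchy–Schwarz inequality, but we have not determined the sharp constants for that measure. Minimum position sizes, transaction costs and out-of-sample errors are not covered.
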